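\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\hK}{\hat K}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\nol}{\mathit{nl}}
\newcommand{\sy}{\mathit{sync}}
\newcommand{\Tp}{\mathit{Tp}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Logics of Knowledge and Linear Time, Admissible Rules, the Boundary of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissible Rules in Logics of Knowledge and Linear Time}
\institute{}
\maketitle

\begin{abstract}
We study admissible inference rules in the Halpern--Vardi logics of knowledge and linear time, with Next and Until, for any number of agents and any combination of perfect recall, no learning and synchrony. All these logics are decidable. We prove that admissibility of rules without parameters is decidable exactly when there is a single agent and this agent does not learn. For synchronous systems the same boundary holds in the intransitive language, without Until. The algorithm solves a game on populations of runs and turns its strategies into substitutions. The undecidability proof for agents who may learn uses Pawlowski's recent construction for the modal logic $\mathbf K$. For the product $LTL\times S5$ we show that admissibility is EXPSPACE-complete, and that two parameters make it undecidable, with or without Until.
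\end{abstract}

\noindent{\bf Keywords:} Knowledge and time, Admissible rules, Unification, Algorithms

\section{Introduction}

Logics of knowledge and time describe agents whose information changes while a computation proceeds \cite{fhmv}. Their standard classification, due to Halpern and Vardi \cite{hv}, records whether the agents remember their past, whether they can learn, and whether they share a clock. The complexity of these logics and their axioms are well understood \cite{hv,hmv}. A further basic question about a logic is which rules of inference it supports. A rule is \emph{admissible} if every substitution that turns its premises into theorems also turns its conclusion into a theorem.

The notion goes back to Lorenzen, and Friedman asked for an algorithm in the intuitionistic case. Rybakov found algorithms for intuitionistic logic, for many transitive modal logics \cite{rybbook} and for $LTL$ \cite{rybltl}. Ghilardi connected the problem with unification \cite{ghi}. For Next alone, unification is decidable even with parameters \cite{vg}. On the negative side, Chagrov constructed a decidable logic with undecidable admissibility \cite{cha}. Wolter and Zakharyaschev proved undecidability for $\mathbf K$ with the universal modality \cite{wz}, and Pawlowski has now proved it for $\mathbf K$ itself \cite{paw}.

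For knowledge combined with time, algorithms were given by Calardo for the logic $LTK$ \cite{cal}, and by Lukyanchuk and Rybakov for its intransitive version $LTK_r$ \cite{lr}. Their frames are linear chains of clusters, in which time links every point of a cluster to every point of the next. Such frames have no individual runs, so they cannot say what an agent remembers. If each point is given its own successor, a chain of clusters becomes a Halpern--Vardi system with one agent who does not learn. This suggests asking whether admissibility remains decidable for such chains, and whether it can be decidable for any other shape of frames.

We answer both questions, for $m$ agents and every combination of perfect recall, no learning and synchrony.
\begin{enumerate}
\item With Next and Until, admissibility is decidable if and only if $m=1$ and the agent does not learn. For synchronous systems the same holds without Until (Theorem~\ref{main}).
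\item For one synchronous agent with perfect recall and no learning, that is, for the product $LTL\times S5$, admissibility is EXPSPACE-complete (Theorem~\ref{exp}).
\item In this product, with or without Until, unification and admissibility with parameters are undecidable (Theorem~\ref{par}), although time does not branch.
\end{enumerate}

The positive results come from a game in which one player extends a model into the past and the other must keep the premise true. As in \cite{rybbook,ghi}, we keep a valuation on a definable part of the model and repair it elsewhere. As in \cite{lr}, the decisive test is the attachment of an uninformative past. The new difficulty is that the second player may need many distinguishable runs. We handle it by the backward computation used for well quasi-ordered systems \cite{acjt}. For agents who may learn, we transfer Pawlowski's construction \cite{paw}. For several agents who do not learn, we use a grid and a ticking variable in the manner of \cite{hv}. The proof of (3) uses Mayr's idea that a lossy machine with a fixed budget must eventually stop losing \cite{mayr}.

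We do not impose the assumption of a unique initial state. We leave open the problem with parameters for the other three logics of one agent who does not learn, and also their exact complexity without parameters.

\section{Preliminary Information}

Formulas are built from variables by Boolean connectives, $\nx$, $\U$ and $K_1,\dots,K_m$. We put $\F\alpha=\top\U\alpha$, $\G\alpha=\neg\F\neg\alpha$ and $\hK_i\alpha=\neg K_i\neg\alpha$. If $m=1$ we omit the index. A \emph{frame} is a tuple $\langle W,s,\sim_1,\dots,\sim_m\rangle$, where $s:W\to W$ and the $\sim_i$ are equivalence relations. In a model on this frame,
\begin{itemize}
\item $w\models\nx\alpha$ iff $sw\models\alpha$;
\item $w\models\alpha\U\beta$ iff for some $n\ge0$, $s^nw\models\beta$ and $s^jw\models\alpha$ for all $j<n$;
\item $w\models K_i\alpha$ iff $v\models\alpha$ for all $v\sim_iw$.
\end{itemize}
The map $v\mapsto\beta\vee(\alpha\wedge v)$ on truth values is idempotent. Hence
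\begin{equation}\label{idem}
\text{if $w$ and $sw$ agree on $\alpha$ and on $\beta$, they agree on $\alpha\U\beta$.}
\end{equation}

A \emph{system} \cite{hmv} is a nonempty set of runs, each giving every agent a local state at every time $n\in\mathbb N$. Its frame consists of the points $(r,n)$, with $s(r,n)=(r,n+1)$. Two points are $\sim_i$-related if agent $i$ has the same local state at them. The \emph{past} and the \emph{future} of agent $i$ at a point are the sequences of its local states up to that point and from that point on, with consecutive repetitions deleted. We consider three conditions, each required for all $i$:
\begin{itemize}
\item $\pr$ (perfect recall): $\sim_i$-related points have the same past for $i$;
\item $\nol$ (no learning): $\sim_i$-related points have the same future for $i$;
\item $\sy$ (synchrony): $\sim_i$-related points have the same time.
\end{itemize}

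\begin{definition}
For $X\subseteq\{\pr,\nol,\sy\}$, the logic $L_m^X$ is the set of formulas valid in all systems for $m$ agents that satisfy $X$. Its fragment without $\U$ is $N_m^X$.
\end{definition}

We use two known facts. First, every $L_m^X$ is decidable, and $L_1^X$ is EXPSPACE-complete if $\nol\in X$ (\cite{hv}; see \cite[Table~1]{hmv}). Second, suppose $\nol\notin X$. Then $L_m^X$ is axiomatized by a calculus $S5^U_m$, which is sound for all frames, together with the following schemes when $\pr\in X$ \cite[Theorems 3.1, 3.4, 3.5]{hmv}:
\begin{align*}
&K_i\nx\alpha\to\nx K_i\alpha&&\text{if }\sy\in X,\\
&K_i\alpha\wedge\nx(K_i\beta\wedge\neg K_i\gamma)\to\hK_i(K_i\alpha\U(K_i\beta\U\neg\gamma))&&\text{if }\sy\notin X.
\end{align*}

A substitution $\sigma$ is a \emph{unifier} of $\varphi$ in a logic $L$ if $\sigma\varphi\in L$. A rule $\varphi/\psi$ is \emph{admissible} if every unifier of $\varphi$ is a unifier of $\psi$. Several premises can be replaced by their conjunction. Substitutions for $N_m^X$ do not use $\U$. A \emph{parameter} is a variable which substitutions must leave fixed. Parameters occur only in Section~\ref{secpar}.

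\begin{definition}
Let $m=1$ and $\nol\in X$. An \emph{$X$-chain} is a frame whose $\sim$-classes, called \emph{clusters}, form a finite or infinite sequence $C_0,C_1,\dots$ such that:
\begin{itemize}
\item[(a)] $s(C_j)\subseteq C_j\cup C_{j+1}$, and if $C_{j+1}$ exists, every point of $C_j$ reaches it by iterating $s$;
\item[(b)] if $\pr\in X$, every point of $C_{j+1}$ is reached from $C_j$;
\item[(c)] if $\sy\in X$, the sequence is infinite and $s(C_j)\subseteq C_{j+1}$.
\end{itemize}
A point is \emph{initial} if it has no $s$-predecessor in its cluster. A chain is \emph{rooted} if every point is reached from an initial point of its cluster.
\end{definition}

\begin{lemma}\label{chain}
If $\nol\in X$, then $L_1^X$ is valid in all $X$-chains, and every formula outside $L_1^X$ is false at a point of $C_0$ in a model on a rooted $X$-chain.
\end{lemma}

\begin{proof}
Given a chain, take the runs $w,sw,\dots$, with the index of the cluster as local state. Here $w$ ranges over $C_0$ if $\pr\in X$, and over all points otherwise. If $\sy\in X$, precede the run of $w\in C_j$ by $j$ local states used nowhere else. This system satisfies $X$, and the chain is a p-morphic image of a generated subframe of it.

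Conversely, let a point of a system have future $l_0,l_1,\dots$. Let $C_j$ consist of the pairs $(j,w)$ where $w$ has local state $l_j$. Put $s(j,w)=(j,sw)$ if $sw\sim w$, and $s(j,w)=(j+1,sw)$ otherwise. By $\nol$ this is a chain. It is rooted and inherits (b) and (c), and the projection $(j,w)\mapsto w$ preserves truth. \qed
\end{proof}

A cluster is \emph{blank} if all variables are false throughout it.

\begin{lemma}\label{blank}
For every finite set $\Gamma$ of formulas there is a number $b$ with the following properties. In any model on a chain where $C_0,\dots,C_{k-1}$ are blank and $C_k$ exists:
\begin{itemize}
\item[(i)] if $w,sw,\dots,s^bw$ lie in one of these blank clusters, $w$ and $sw$ agree on $\Gamma$;
\item[(ii)] at most $b$ of these clusters contain a point $w$ that disagrees with $sw$ on $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Bounds can be added, so we treat one formula at a time, by induction. Let $D(\alpha)$ be the set of $w\in C_0\cup\dots\cup C_{k-1}$ that disagree with $sw$ on $\alpha$. For a variable, $b=1$ works. For Boolean connectives and, by (\ref{idem}), for $\U$, the set $D$ is contained in the union of the sets for the arguments.

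Let $b$ work for $\alpha$. If $w\in D(\nx\alpha)$, then $sw\in D(\alpha)\cup C_k$, so $2b+1$ works for $\nx\alpha$. For $K\alpha$, (i) is immediate. If $C_j$ misses $D(\alpha)$ and $K\alpha$ holds in $C_{j+1}$, then $K\alpha$ holds in $C_j$. So $K\alpha$ changes at most once along each interval of clusters missing $D(\alpha)$, and $2b+1$ works again. \qed
\end{proof}

\section{Construction of the Winning Positions}\label{secgame}

In this section and the next, $m=1$ and $\nol\in X$. Fix a rule $\varphi/\psi$, and let $\Sigma$ be the set of its subformulas.

\medskip\noindent{\it Step 1.}
A \emph{type} is a subset of $\Sigma$ that contains $\varphi$ and respects the Boolean connectives. Let $\Tp$ be the set of types. For a type $\tau$, let $[\tau]$ be the conjunction of its members and the negations of the other members of $\Sigma$. Write $\tau\rhd\tau'$ if, for the relevant formulas in $\Sigma$,
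\[
\nx\alpha\in\tau\iff\alpha\in\tau',\qquad
\alpha\U\beta\in\tau\iff\beta\in\tau\text{ or }(\alpha\in\tau\text{ and }\alpha\U\beta\in\tau').
\]
A nonempty $Q\subseteq\Tp$ is a \emph{quasistate} if, for $K\alpha\in\Sigma$ and $\tau\in Q$, we have $K\alpha\in\tau$ iff $\alpha$ belongs to all members of $Q$. It is \emph{stable} if $\tau\rhd\tau$ for all $\tau\in Q$.

\medskip\noindent{\it Step 2.}
A \emph{position} is a pair $(Q,\mu)$, where $Q$ is a quasistate and $\mu:Q\to\mathbb N$. If $\pr\notin X$ we require $\mu=0$. Informally, $\mu$ counts distinguishable runs that any extension into the past must continue.

Put $\bar\ell=1$ if $\sy\in X$, and $\bar\ell=|\Tp|^2+1$ otherwise. A \emph{request} is a pair $(\tau,\ell)$ with $\tau\in Q$ and $1\le\ell\le\bar\ell$. It is \emph{long} if $\sy\notin X$ and $\ell=\bar\ell$. A \emph{move} is a nonempty finite multiset of requests that contains at least $\mu(\tau)$ requests of each type $\tau$. A move is \emph{trivial} if $Q$ is stable and every type in $Q$ is requested.

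\medskip\noindent{\it Step 3.}
An \emph{answer} to $(\tau,\ell)$ is a sequence of types
\[
\tau_\ell\rhd\dots\rhd\tau_1\rhd\tau_0=\tau,
\]
where also $\tau_\ell\rhd\tau_\ell$ if the request is long. We call $\tau_\ell$ its \emph{end}. A \emph{reply} to a move gives an answer to each of its requests, so that the types $\tau_i$ with $i\ge1$ in all these answers form a quasistate $Q'$. The reply \emph{leads to} $(Q',\mu')$. Here $\mu'(\tau)$ is the number of answers with end $\tau$ if $\pr\in X$, and $\mu'=0$ otherwise.

\medskip\noindent{\it Step 4.}
Put $\cW_0=\emptyset$. Let $\cW_{k+1}$ consist of the positions from which every nontrivial move has a reply leading to $\cW_k$. Positions in $\cW=\bigcup_k\cW_k$ are \emph{winning}. The \emph{rank} of a winning position is the least $k$ such that $\cW_k$ contains it.

\begin{lemma}\label{comp}
The set $\cW$ is upward closed in $\mu$. One can compute a number $k$ with $\cW=\cW_k$, and the finite set $\mathcal B$ of winning positions with minimal $\mu$.
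\end{lemma}

\begin{proof}
Increasing $\mu$ only removes moves, so each $\cW_k$ is upward closed. By induction $\cW_k\subseteq\cW_{k+1}$. By Dickson's lemma $\cW_k=\cW_{k+1}$ for some $k$, and then $\cW=\cW_k$.

There are finitely many requests and answers, so moves and replies are vectors of natural numbers of fixed dimension. The conditions in Steps 2 and 3 are linear conditions on these vectors and conditions on their supports. Thus each $\cW_k$ is effectively definable in Presburger arithmetic. We can therefore test whether $\cW_k=\cW_{k+1}$ and find the minimal elements. \qed
\end{proof}

A \emph{label} is a pair $(\tau,i)\in\Tp\times\mathbb N$. Its type is $\tau$, and it is \emph{obligatory} if $i\ge1$.

\begin{definition}
A cluster $C$ with labelled points \emph{realizes} $(Q,\mu)$ if:
\begin{itemize}
\item[(R1)] the types of its labels form $Q$, and its obligatory labels are exactly the $(\tau,i)$ with $1\le i\le\mu(\tau)$;
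\item[(R2)] if $w,sw\in C$ and $sw$ has an obligatory label, then $w$ has the same label.
\end{itemize}
\end{definition}

The labels determine the position realized. Let $n_0\ge1$ bound all values of $\mu$ in $\mathcal B$. Take new variables $d$ and $e_a$, for the labels $a=(\tau,i)$ with $i\le n_0$. Let $\chi$ be the conjunction of formulas expressing the following:
\begin{itemize}
\item[($\chi$1)] exactly one $e_a$ is true, and the labels $a$ with $\hK e_a$ satisfy (R1) for some position in $\mathcal B$;
\item[($\chi$2)] $\neg e_a\wedge\nx e_a\to(Kd\leftrightarrow\neg\nx Kd)$ for every obligatory $a$;
\item[($\chi$3)] $e_{(\tau,i)}\to[\tau]$ for all $\tau$ and $i$.
\end{itemize}
By ($\chi$1) and ($\chi$2), a cluster where $K\chi$ holds realizes a winning position.

\section{Decidability with respect to admissible rules}

In a model where $\varphi$ is true everywhere, $\tp(w)$ denotes the type of the point $w$, and $\tp(C)$ the set of types in the cluster $C$.

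\begin{theorem}\label{crit}
The following are equivalent.
\begin{itemize}
\item[(a)] The rule $\varphi/\psi$ is not admissible in $L_1^X$.
\item[(b)] The formula $\varphi$ has a one-point model. Moreover, there is a model on a rooted $X$-chain in which $\varphi$ is true everywhere, $\psi$ is false somewhere, and every cluster $C$ has a winning position $(\tp(C),\mu)$ with $\mu(\tau)>0$ only for types $\tau$ of initial points of $C$.
\item[(c)] The formula $\varphi$ has a one-point model, and $\G K\chi\wedge\neg\psi$ is satisfiable in an $X$-chain.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\sigma$ unify $\varphi$ but not $\psi$. In any model we may give each variable $x$ the value of $\sigma x$, and types will refer to this new valuation. Doing so on a one-point frame gives a model of $\varphi$. Now take a model on a rooted $X$-chain that refutes $\sigma\psi$. It remains to find a winning position for each of its clusters $C$.

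Let $\Gamma$ be the set of subformulas of $\sigma\varphi$ and $\sigma\psi$, and take $b$ from Lemma~\ref{blank}. If $\pr\in X$, choose a finite set $I$ of initial points of $C$ such that every initial point agrees on $\Gamma$ with a representative in $I$. Otherwise put $I=\emptyset$. Let $\mu$ count the types in $I$. Suppose that $(\tp(C),\mu)\notin\cW_k$, where $k=(b+1)|\Tp|$. Then some nontrivial move has no reply leading to $\cW_{k-1}$.

Delete the clusters before $C$. Assign each request of this move to a point of $C$ of the requested type, so that every point of $I$ receives a request. For each request $(\tau,\ell)$, add an $s$-path of $\ell$ new points leading to the assigned point. For a long request use $\bar\ell+b$ new points instead. If $\pr\in X$, also add to every initial point of $C$ an extra path, as long as one of those leading to its representative. Let the new points form a blank cluster $C'$. The result is a rooted $X$-chain, so $\sigma\varphi$ is true throughout it.

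By induction on formulas, two points of $C'$ agree on $\Gamma$ whenever their successors do. So the extra paths only repeat what occurs on the others. Let $I'$ consist of the initial points of the paths made for requests, or be empty if $\pr\notin X$. Then $I'$ is a set of representatives for $C'$. Let $\mu'$ count its types.

The types along the paths give a reply leading to $(\tp(C'),\mu')$. Only long requests need comment. The type $\tau$ of the initial point of such a path satisfies $\tau\rhd\tau$, by Lemma~\ref{blank}(i). Mark this point and one occurrence of each type on the path, including the point next to $C$. Removing cycles of types between consecutive marks leaves at most $\bar\ell$ entries. Repeating $\tau$ then gives an answer with the same set of types and the same end.

Hence $(\tp(C'),\mu')\notin\cW_{k-1}$, and we can iterate until $k$ blank clusters have been added. Suppose that every point of a new cluster $C'$ agrees with its successor on $\Gamma$. Then $\tp(C')$ is the set of requested types, and all of them satisfy $\tau\rhd\tau$. As the move was nontrivial, $\tp(C')$ is a proper subset of the set of types of the next cluster. This cannot happen $|\Tp|$ times in a row. So at least $b+1$ new clusters contain a point that disagrees with its successor, contrary to Lemma~\ref{blank}(ii).

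\medskip
(b)$\Rightarrow$(c). Discard the clusters before one where $\psi$ fails. Lower the position of each cluster to a member $(Q,\mu)$ of $\mathcal B$. Replace each point $w$ by copies $(w,1),\dots,(w,n_0)$ in the same cluster, with $s(w,i)=(sw,i)$. Give $(w,i)$ the label $(\tp(w),i)$ if $w$ is initial and $i\le\mu(\tp(w))$, and the label $(\tp(w),0)$ otherwise. Interpret the $e_a$ by these labels, and make $d$ true exactly on the even clusters. Then $\chi$ holds everywhere.

\medskip
(c)$\Rightarrow$(a). Consider an arbitrary model on an $X$-chain. The formula $\G K\chi$ defines a final segment of its clusters, possibly empty. Call this segment \emph{good}. If it is nonempty, label it according to the $e_a$, and extend the labelling backwards as follows.

Suppose $C_{j+1}$ realizes a winning position $P=(Q,\mu)$. For $w\in C_j$ let $n$ be least with $s^nw\in C_{j+1}$. Let $a(w)$ be the label of $s^nw$, and put $\ell(w)=\min(n,\bar\ell)$. For each label $a$ of the form $a(w)$, make one request. Its type is that of $a$, and its length is the largest $\ell(w)$ with $a(w)=a$. Obligatory labels exist only when $\pr\in X$. In that case every point of $C_{j+1}$ is reached from $C_j$, so by (R2) each obligatory label has the form $a(w)$. Thus the requests form a move from $P$.
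\begin{itemize}
\item If the move is trivial, give $w$ the label $a(w)$. Then $C_j$ realizes $P$.
\item Otherwise choose a reply leading to a position $(Q',\mu')$ of smaller rank. Let the choice depend only on $P$ and the set of pairs $(a(w),\ell(w))$. Give $w$ the type $\tau_{\ell(w)}$ from the answer for $a(w)$. If $\pr\in X$, number the answers with end $\tau$ by $1,\dots,\mu'(\tau)$. Use the number of an answer as the second component of the label for those of its points where $\ell(w)$ is largest. All other second components are $0$. Then $C_j$ realizes $(Q',\mu')$.
\end{itemize}
In both cases the type given to $w$ is $\rhd$-related to the type given to $sw$.

We next show that the labels are defined by formulas that do not depend on the model. Suppose a formula $Z$ defines a final segment of labelled clusters containing the good segment. Suppose that finitely many formulas $\lambda_a$ define the labels on $Z$. By (R1), there are then formulas $\pi_P$ saying on $Z$ that the cluster realizes $P$. Put
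\[
E_{P,a}=\F\bigl(\neg Z\wedge\nx(Z\wedge\pi_P\wedge\lambda_a)\bigr).
\]
We can enlarge $Z$ in two ways, keeping the labels definable.
\begin{itemize}
\item[(A)] Add all clusters obtained from $Z$ by trivial moves only. A cluster is of this kind iff, for some $P=(Q,\mu)$ with $Q$ stable and for every $\tau\in Q$, it contains a point satisfying $E_{P,a}$ for some $a$ of type $\tau$. Indeed, the runs through these points pass through all intermediate clusters, and so make all intermediate moves trivial. A point satisfying $E_{P,a}$ in such a cluster has label $a$.
\item[(B)] Add the cluster just before $Z$, which is defined by $\neg Z\wedge\hK\nx Z$. On it, $\nx^{\ell-1}E_{P,a}$ says, for $\ell\le\bar\ell$, that the next position is $P$, that $a(w)=a$ and that $\ell(w)\ge\ell$. Using $\hK$ we can describe the set of all pairs $(a(w),\ell(w))$, and hence the new labels.
\end{itemize}
Start with $Z=\G K\chi$ and alternate (A) and (B). Whenever (B) adds a cluster, the move is nontrivial and the rank drops. So if $\cW=\cW_k$, then after $k$ rounds $Z$ is true everywhere in every model whose good segment is nonempty. In all other models it is false everywhere.

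Let $\gamma(x)\in\{\top,\bot\}$ be the value of $x$ in a one-point model of $\varphi$. For the variables $x$ of the rule put
\[
\sigma x=\Bigl(Z\wedge\bigvee\{\lambda_{(\tau,i)}:x\in\tau\}\Bigr)\vee(\neg Z\wedge\gamma(x)).
\]
If the good segment is empty, $\sigma\varphi$ is true everywhere by the choice of $\gamma$. Otherwise we claim that, for $\alpha\in\Sigma$, the formula $\sigma\alpha$ is true exactly at the points whose label type contains $\alpha$. The good segment is a generated submodel on which $\sigma x$ agrees with $x$, so there the claim follows from ($\chi$3). Elsewhere it follows by induction on $\alpha$, from the definitions of quasistates and $\rhd$. For $\U$ we use a further induction on the distance to the good segment.

Every type contains $\varphi$, so $\sigma$ is a unifier of $\varphi$. At a point satisfying $\G K\chi\wedge\neg\psi$, the formula $\sigma\psi$ is false. \qed
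\end{proof}

\begin{theorem}\label{dec}
If $\nol\in X$, admissibility is decidable in $L_1^X$. If also $\sy\in X$, it is decidable in $N_1^X$.
\end{theorem}

\begin{proof}
For $L_1^X$, condition (c) is decidable by Lemmas~\ref{chain} and~\ref{comp} and the decidability of the logic.

Now let $\sy\in X$ and let the rule be free of $\U$. For a one-point model $\gamma$ of $\varphi$, with type $\tau_\gamma$, modify the game by calling only $\{\tau_\gamma\}$ stable. Lemma~\ref{comp} still applies. It gives a bound $k$ on ranks and a formula $\chi_\gamma$. We show that the rule is not admissible in $N_1^X$ iff, for some $\gamma$, the formula
\begin{equation}\label{test}
\G K\chi_\gamma\wedge\neg\psi\wedge\nx\F K[\tau_\gamma]
\end{equation}
is satisfiable in an $X$-chain.

Let $\sigma$ unify $\varphi$ but not $\psi$, and let $\delta$ bound the $\nx$-depth of $\sigma\varphi$ and $\sigma\psi$. Let $\gamma$ be obtained by evaluating $\sigma$ in the blank one-point model. The first of any $\delta+1$ consecutive blank clusters has only the type $\tau_\gamma$. A position with quasistate $\{\tau_\gamma\}$ lies in $\cW_1$. So the construction in (a)$\Rightarrow$(b) reaches a contradiction after $\delta+1$ steps, if it starts outside $\cW_{\delta+2}$. We may also make the refuting model blank from $C_{\delta+1}$ on. The construction in (b)$\Rightarrow$(c) now gives a model of (\ref{test}).

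Conversely, let (\ref{test}) hold in $C_0$, with $K[\tau_\gamma]$ true in $C_n$ and $n\ge1$. Let $\chi'$ be the part ($\chi$1) of $\chi_\gamma$, and let $c$ be a new variable. Put
\[
G_0=\bigwedge_{i\le k}\nx^iK\neg c,\qquad G_{j+1}=\nx G_j\wedge K(c\wedge\chi'\wedge\xi_j).
\]
Here $\xi_j$ says that the type given by the $e_a$ is $\rhd$-related to the type they give to the successor, or to $\tau_\gamma$ if $j=0$.

In any model, label the clusters satisfying $G_1\vee\dots\vee G_n$ by the $e_a$. Label any other cluster by playing backwards from the nearest such cluster in its future, if that is at most $k$ steps away. Give all remaining points the type $\tau_\gamma$. Every move from an unstable quasistate lowers the rank, so the play reaches $\{\tau_\gamma\}$ within $k$ steps. Clusters satisfying $G_0$ receive only the type $\tau_\gamma$. Hence every cluster carries a quasistate, and successive types are $\rhd$-related everywhere.

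These types are definable without $\U$, since $a(w)$ is simply the label of $sw$. Let $\sigma x$ say that the type contains $x$. Induction on formulas shows, as before, that $\sigma$ unifies $\varphi$. In the model of (\ref{test}), make $c$ true exactly on $C_0,\dots,C_{n-1}$. Then $G_n$ holds in $C_0$, and $\sigma\psi$ fails there. \qed
\end{proof}

\begin{theorem}\label{exp}
For $X=\{\pr,\nol,\sy\}$, admissibility in $L_1^X=LTL\times S5$ is EXPSPACE-complete.
\end{theorem}

\begin{proof}
The rule $\top/\psi$ is admissible iff $\psi$ is a theorem, which gives hardness. For the upper bound it suffices to show that $\varphi/\psi$ is not admissible iff $\varphi$ has a one-point model and the following formula of polynomial size is satisfiable:
\[
\G K\varphi\wedge K\bigwedge_{\alpha\in\Sigma}(\alpha\leftrightarrow\nx\alpha)\wedge\F\neg\psi.
\]
Let $\sigma$ unify $\varphi$ but not $\psi$. Prefix $b+1$ blank copies of $C_0$ to a model refuting $\sigma\psi$ in $C_0$. By Lemma~\ref{blank}(ii), the $\sigma$-instance of the displayed formula holds at a point of one of these copies.

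Conversely, let the formula hold in $C_0$, and put $Q_t=\tp(C_t)$. All points are initial, so by Theorem~\ref{crit}(b) it suffices to find a winning position over each $Q_t$. The quasistate $Q_0$ is stable, so $(Q_0,1)\in\cW_1$. Let $(Q_t,\mu)$ be winning, and let $\mu'$ have the constant value $\sum_\tau(\mu(\tau)+1)$ on $Q_{t+1}$. Each type in $Q_t$ has a $\rhd$-successor in $Q_{t+1}$. By $\pr$, each type in $Q_{t+1}$ has a $\rhd$-predecessor in $Q_t$. So any move from $(Q_{t+1},\mu')$ has a reply inside $Q_t$ that uses every $\tau\in Q_t$ more than $\mu(\tau)$ times. Thus $(Q_{t+1},\mu')$ is winning. \qed
\end{proof}

\section{Undecidability with respect to admissible rules}

We first consider agents who may learn. We use the following result of Pawlowski \cite[Lemmas 3.5 and 3.11, and the proof of Lemma 3.4]{paw}. There are a finitely presented monoid with undecidable word problem and a computable family of unimodal formulas $\Phi_{u,v}(p)$, indexed by pairs of words, such that:
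\begin{itemize}
\item[(P1)] if $u=v$ in the monoid, then $\Phi_{u,v}(\theta)\in\mathbf K$ for some variable-free $\theta$;
\item[(P2)] otherwise, some Kripke frame has a point at which $\Phi_{u,v}$ is false under every valuation.
\end{itemize}

\begin{theorem}\label{learn}
If $\nol\notin X$, admissibility is undecidable in $L_m^X$ and in $N_m^X$, for every $m\ge1$.
\end{theorem}

\begin{proof}
Take a new variable $e$ and put $\nu=\hK_1\nx K_1e$. Define a translation, commuting with the Boolean connectives, by
\[
p^*=K_1p,\qquad(\Box\alpha)^*=K_1\nx(\nu\to\alpha^*).
\]
We show that the rule
\[
(K_1e\to\neg\nu)\wedge\Phi_{u,v}^*\ \big/\ \neg K_1e
\]
is not admissible iff $u=v$ in the monoid.

Let $u=v$, and take $\theta$ from (P1). Put $\sigma e=K_1e\wedge K_1\nx\neg K_1e$ and $\sigma p=\sigma(\theta^*)$. This is well defined because $\theta^*$ contains only the variable $e$. Both formulas are constant on $\sim_1$-classes. Since $\sigma e$ implies $K_1\nx\neg\sigma e$, the first conjunct of the premise becomes valid.

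In any model, let $w$ see the points $sw'$ such that $w'\sim_1w$ and $sw'\models\sigma\nu$. By induction, $\sigma(\alpha^*)$ is true exactly where $\alpha(\theta)$ is true in this Kripke frame. So $\sigma(\Phi_{u,v}^*)$ is valid. The conclusion fails under $\sigma$ on a single synchronous run where $e$ is true only at time $0$.

Conversely, let $\sigma$ unify the premise, and let $\sigma K_1e$ be true on a $\sim_1$-class $Z$ in a model on a system $W$ satisfying $X$. Suppose $u\ne v$, and take a frame $\langle V,R\rangle$ from (P2). Add to $W$ the points $(y_0\dots y_k,w)$, where $y_0R\dots Ry_k$ is a path in $V$ and $w\in W$. Put
\[
s(y_0y_1\dots y_k,w)=(y_1\dots y_k,w)\quad(k\ge1),\qquad s(y_0,w)=w.
\]
Two new points are $\sim_i$-related if they have the same path and their second components are $\sim_i$-related. There is one exception. For each $y\in V$, the points $(y_0\dots y_k,w)$ with $y_0=y$ and $w\in Z$ are merged into a single $\sim_1$-class $D_y$. Then
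\begin{equation}\label{image}
s(D_y)=Z\cup\bigcup_{yRy'}D_{y'},
\end{equation}
and the image of every other new class is a class.

So if $w$ is new and $w''\sim_isw$, then $w''=sw'$ for some $w'\sim_iw$. This makes both schemes for perfect recall valid at new points. The old points form a generated subframe. Hence the enlarged frame validates $L_m^X$, and truth at old points is unchanged, however we extend the valuation.

The $\sigma$-instance of the premise therefore holds everywhere. So $\sigma\nu$ is false on $Z$. By (\ref{image}) it is true on every $D_y$. Make $p$ true at $y\in V$ iff $\sigma K_1p$ holds on $D_y$. By (\ref{image}) and induction, $\alpha$ is true at $y$ iff $\sigma(\alpha^*)$ holds on $D_y$. Thus $\Phi_{u,v}$ is true throughout $V$, contrary to (P2). \qed
\end{proof}

\begin{theorem}\label{many}
If $\nol\in X$ and $m\ge2$, admissibility is undecidable in $L_m^X$. If also $\sy\in X$, it is undecidable in $N_m^X$.
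\end{theorem}

\begin{proof}
Take a deterministic Turing machine started on a blank one-way tape. Let $S$ be its set of cell contents, including the state at the scanned cell. Let $\flat\in S$ be the blank and $c_0$ the initial content of cell $0$. We may assume that the machine halts iff a special content $h\ne c_0$ appears in cell $0$. Let $f(l,c,r)$ be the next content of a cell with content $c$ and neighbours $l,r$, where $\#$ denotes an end of the tape. On a finite tape, a head that passes the right end disappears.

A \emph{tile} is a triple $(l,c,r)$, with $c\in S$ and $l,r\in S\cup\{\#\}$, together with three bits: bottom, top and parity. We require $r\in\{\flat,\#\}$ in bottom tiles, and $c=h$ in top tiles with $l=\#$. For a tile $\theta$ on $(l,c,r)$ we define three sets of tiles, writing $(l',c',r')$ for their triples:
\begin{itemize}
\item $O(\theta)$: the tiles of the opposite parity;
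\item $H(\theta)$: the tiles in $O(\theta)$ with $l'=c$, $c'=r$ and the same bottom and top bits;
\item $V(\theta)$: the tiles of the same parity with $c'=f(l,c,r)$ and with $\#$ in the same places as in $\theta$.
\end{itemize}
Let $\theta_0$ be a bottom, non-top tile on $(\#,c_0,\flat)$. A \emph{tiling} is a rectangular array with $\theta_0$ at the origin and finitely many rows. It is matched horizontally by $H$ and vertically by $V$, and its last row consists of top tiles. Its rows are infinite or end in tiles with $r=\#$. The rows of a tiling are successive configurations. So a tiling exists only if the machine halts, and in that case a finite one exists.

Take variables $x$, $d$ and $p_\theta$. For a set $T$ of tiles, let $[T]$ say that exactly one $p_\theta$ is true and that its index lies in $T$. Put
\begin{align*}
\mathit{tick}&=K_1K_2(d\wedge\nx\neg d)\vee K_1K_2(\neg d\wedge\nx d),\\
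\mathit{up}_\theta&=\nx(x\wedge[V(\theta)]),\\
\mathit{right}_\theta&=\hK_1\hK_2[O(\theta)]\wedge K_1K_2([O(\theta)]\to x\wedge[H(\theta)]),\\
\Theta(x)&=\mathit{tick}\wedge\bigvee_\theta([\{\theta\}]\wedge\mathit{up}_\theta\wedge\mathit{right}_\theta).
\end{align*}
We omit $\mathit{up}_\theta$ for top tiles, and $\mathit{right}_\theta$ for tiles with $r=\#$. Let $\mathit{Top}$ be the set of top tiles, and consider the rule
\[
x\to\Theta(x)\ \big/\ \neg(x\wedge[\{\theta_0\}]\wedge\F[\mathit{Top}]).
\]
For $N_m^X$ we omit the conjunct $\F[\mathit{Top}]$.

Suppose there is a tiling with columns $0,\dots,n$ and rows $0,\dots,T$. Since $x$ is positive in $\Theta$, the substitution $x\mapsto\Theta^{n+T+1}(\bot)$ unifies the premise. Take runs $r_0,r_0',r_1,r_1',\dots,r_n$. At time $t$, agent 1 has local state $(t,j)$ on $r_j$ and $r_j'$. Agent 2 has local state $(t,j)$ on $r_{j-1}'$ and $r_j$. All other agents have local state $t$. This system satisfies all three conditions. Make $d$ true at even times, put the tile $(j,t)$ on the point $(r_j,t)$, and put no tiles elsewhere. By induction, $(r_j,t)$ satisfies $\Theta^k(\bot)$ whenever $k>(n-j)+(T-t)$. So the substituted conclusion fails at $(r_0,0)$.

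Conversely, if the rule is not admissible, there is a model where $x\to\Theta(x)$ holds everywhere and the conclusion fails at a point $w_0$. Let $T$ be least such that $s^Tw_0$ carries a top tile. For $L_m^X$ such a $T$ exists because of $\F[\mathit{Top}]$. For $N_m^X$ with $\sy\in X$, we first make all variables false at all sufficiently late times, before applying the unifier. This keeps the conclusion false. At late times every formula without $\U$ then has a constant value. So $\mathit{tick}$, and hence $x$, is false there, and the formulas $\mathit{up}_\theta$ force $T$ to exist.

Write $wRw''$ if $w\sim_1w'\sim_2w''$ for some $w'$. If $\mathit{tick}$ holds at $w$, then $w$ and $w'$ both leave their $\sim_1$-class in one step. Likewise $w'$ and $w''$ both leave their $\sim_2$-class. By $\nol$ it follows that $sw\,R\,sw''$.

Using $\mathit{right}_\theta$, choose $w_0Rw_1Rw_2\dots$ satisfying $x$ and carrying $H$-matched tiles, and stop if a tile with $r=\#$ is reached. Suppose that $t<T$ and that the points $s^tw_j$ have these same properties. None of their tiles is a top tile, since $H$ preserves the top bit. So the points $s^{t+1}w_j$ satisfy $x$ and carry $V$-matched tiles. They again form an $R$-path. Their parities and end markers are unchanged, so $\mathit{right}_\theta$ makes them $H$-matched. By induction we obtain a tiling, and the machine halts. \qed
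\end{proof}

Theorems~\ref{dec}, \ref{learn} and~\ref{many} together give the classification.

\begin{theorem}\label{main}
Let $m\ge1$ and $X\subseteq\{\pr,\nol,\sy\}$. Admissibility in $L_m^X$ is decidable if and only if $m=1$ and $\nol\in X$. If $\sy\in X$, the same holds for $N_m^X$.
\end{theorem}

\section{Inference rules with parameters}\label{secpar}

In this section $m=1$ and $X=\{\pr,\nol,\sy\}$, so $s$ maps each cluster of a chain onto the next. We use two parameters, $p$ and $g$. A formula $\Phi$ has a unifier iff $\Phi/\bot$ is not admissible, so it is enough to treat unification.

Take a machine with counters $1,2$, a set $Z$ of states, an initial state $z_0$ and a final state $z_f\ne z_0$. Its instructions are triples $(z,o,z')$, where $o$ increments, decrements or tests for zero one of the counters. We may assume that no instruction leaves $z_f$, and that $z_f$ is reached only with empty counters. It is undecidable whether the machine, started with empty counters, reaches $z_f$ \cite{min}.

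The simulation runs from the future to the past, so $\nx$ refers to its previous stage. Runs serve as tokens. The variables $c_1,c_2$ mark the tokens in the counters, and $c_0$ marks those in a reserve. The parameter $p$ supplies a fresh token, and $g$ starts a computation. We also use a variable $y$ and variables $x_z$ for $z\in Z\cup\{\iota\}$, where $\iota$ is an extra state for initialization. Put $c=c_0\vee c_1\vee c_2$ and
\begin{align*}
\mathit{fault}&=K\neg p\vee\hK(p\wedge\nx c),\qquad\mathit{event}=\mathit{fault}\vee Kg,\\
\mathit{mv}_{ij}&=K(p\to c_j)\wedge\hK(\nx c_i\wedge\neg c)\wedge K\bigwedge_{l\le2}(c_l\wedge\neg p\to\nx c_l),\\
\mathit{wait}&=\mathit{mv}_{00}\vee\mathit{mv}_{11}\vee\mathit{mv}_{22}.
\end{align*}
For an operation $o$ on counter $i$, let $\mathit{op}(o)$ be $\mathit{mv}_{0i}$ for an increment, $\mathit{mv}_{i0}$ for a decrement, and $K\nx\neg c_i\wedge\mathit{wait}$ for a zero test. Let $\Phi$ be the conjunction of the following:
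\begin{itemize}
\item[(F1)] exactly one $x_z$ and at most one $c_l$ is true, $x_z\leftrightarrow Kx_z$, and $y\leftrightarrow Ky$;
\item[(F2)] $c\to\hK p\wedge(p\vee\nx c)$;
\item[(F3)] $\neg\mathit{fault}\wedge Kg\wedge\nx x_{z_f}\to x_{z_0}\wedge\mathit{mv}_{00}\wedge K\neg(c_1\vee c_2)$;
\item[(F4)] if $\neg\mathit{event}$, then one of the following holds: $\nx x_\iota\wedge(x_\iota\vee x_{z_f})$; or $\nx x_z\wedge x_z\wedge\mathit{wait}$ for some $z\in Z$; or $\nx x_z\wedge x_{z'}\wedge\mathit{op}(o)$ for some instruction $(z,o,z')$;
\item[(F5)] $\neg\mathit{event}\wedge\neg x_{z_f}\to(y\leftrightarrow\neg\nx y)$.
\end{itemize}

\begin{lemma}\label{halts}
If the machine reaches $z_f$, then $\Phi$ has a unifier in $N_1^X$.
\end{lemma}

\begin{proof}
Let $n$ exceed the sum of the counters throughout the computation. Represent the counters and the reserve by a queue $q(0)\dots q(n-1)\in\{0,1,2\}^n$. The operation $\mathit{mv}_{ij}$ removes the last letter, which must be $i$, and inserts $j$ at the front. Waiting rotates the queue, so any letter present can be brought to the end.

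The computation therefore gives a schedule $(z_k,q_k)$, $0\le k\le D$, each step of which waits or executes an instruction. It starts at $(z_0,0^n)$ and ends at $(z_f,0^n)$, with $z_k\ne z_f$ for $k<D$. By waiting at the start we ensure $D\ge n$.

For $i<n$ put
\[
\mathit{tok}_i=\nx^ip\wedge\bigwedge_{j<i}\nx^j\hK p.
\]
Our substitution will make $c$ equivalent to $\bigvee_{i<n}\mathit{tok}_i$. This fixes the meaning of $\mathit{fault}$ and $\mathit{event}$, and ensures (F2). The \emph{age} of a point $w$ is the least $k$ such that $\mathit{event}$ holds at $s^kw$, or $\infty$ if there is none. Call $w$
\begin{itemize}
\item \emph{idle} if its age is at least $D$;
\item \emph{running} if its age is $k<D$, there is no fault at $s^kw$, and $s^{k+1}w$ is idle;
\item \emph{initializing} otherwise.
\end{itemize}
Give idle points the state $z_f$, and initializing points the state $\iota$. At both kinds of points put $c_0=\bigvee_i\mathit{tok}_i$ and $c_1=c_2=\bot$. Give a running point of age $k$ the state $z_k$, and put $c_l=\bigvee\{\mathit{tok}_i:q_k(i)=l\}$ there. Make $y$ true iff the age is odd and less than $D$. All these conditions are definable from $p$ and $g$ without $\U$, and the states and $y$ are constant on clusters.

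Suppose that $w$ is running, or that $w$ is idle and $sw$ is not initializing. Since $D\ge n$, there is no fault at $w,sw,\dots,s^nw$. So $\mathit{tok}_i$ is equivalent to $\nx^ip$ on the clusters of $w$ and $sw$.

The formulas $p,\nx p,\dots,\nx^np$ are pairwise exclusive on the cluster of $w$. Indeed, $\nx^ip\wedge\nx^jp$ with $i<j$ would give a fault at $s^iw$. Each of them holds somewhere in this cluster, by $\pr$ and the absence of faults. Hence, in passing from the cluster of $sw$ to that of $w$, the nonempty group of tokens $\nx^np$ leaves, the group $p$ enters, and the other groups move one place along the queue.

Thus $\mathit{mv}_{ij}$ holds for the corresponding step of the schedule. Likewise $\mathit{mv}_{00}$ holds at running points of age $0$, and at idle points with an idle successor. If the schedule makes a zero test on counter $i$, the previous queue has no letter $i$, so $K\nx\neg c_i$ holds. This verifies (F1), (F3), and (F4) when $sw$ is not initializing. If $sw$ is initializing and there is no event at $w$, then $w$ is initializing or idle, which gives the remaining case of (F4). Finally, (F5) follows from the definition of $y$. \qed
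\end{proof}

For a finite set $A$ of positive integers, define a model $M_A$ on the points $(i,t)$ with $i\ge1$ and $t\in\mathbb Z$. Put $s(i,t)=(i,t-1)$. The clusters are the \emph{stages}, given by fixing $t$. Let $p$ hold iff $i=t$, let $g$ hold iff $t\in A$, and let all other variables be false. Each point generates an $X$-chain, so $L_1^X$ holds in $M_A$.

\begin{lemma}\label{stab}
In $M_A$, every formula $K\alpha$ has the same truth value at all sufficiently large stages.
\end{lemma}

\begin{proof}
Define the \emph{$B$-code} of $(i,t)$ to be $*$ if $i>t$, and $(\min(i,B),\min(t-i,B))$ otherwise. We show by induction that for every $\alpha$ there is $B\ge1$ such that, at stages $t\ge2B$, the truth of $\alpha$ depends only on the $B$-code. If $B$ works, so does any larger number. Variables and Boolean connectives are immediate. For $\nx\alpha$, use $B+1$. All stages $t\ge2B$ contain the same codes. This settles the case $K\alpha$, and shows that the claim implies the lemma.

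Let $B$ work for $\alpha$ and $\beta$, and consider $\alpha\U\beta$.
\begin{itemize}
\item The points with code $*$ at one stage agree on all formulas, by symmetry. By (\ref{idem}), their value is the same at all stages $t\ge2B$.
\item For $i>2B$, the values at $(i,i),(i,i+1),\dots$ are computed from this common value by a recursion that does not depend on $i$. By (\ref{idem}) they are constant from $(i,i+B)$ on.
\item For each $i\le2B$, the value at $(i,t)$ is constant for $t\ge3B$, again by (\ref{idem}).
\end{itemize}
So $2B+1$ works for $\alpha\U\beta$. \qed
\end{proof}

\begin{lemma}\label{sound}
If $\Phi$ has a unifier in $L_1^X$, then the machine reaches $z_f$.
\end{lemma}

\begin{proof}
Interpret the variables in each $M_A$ by the unifier. By (F2), $c$ is false at stages $t\le0$, and by induction it can hold at $(i,t)$ only if $i\le t$. So every stage has finitely many tokens, and no stage $t\ge1$ has a fault. By Lemma~\ref{stab} and (F1), $y$ is eventually constant. By (F5), the state is therefore $z_f$ at all sufficiently large stages.

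Truth at stage $t$ depends only on the members of $A$ up to $t$. So we can choose $1<t_1<t_2<\dots$ successively, so that the state at stage $t_{k+1}-1$ is $z_f$ when $A=\{t_1,\dots,t_k\}$. Later choices do not alter earlier stages. By (F3), at each stage $t_k$ the state is $z_0$ and both counters are empty. By (F3) and (F4), from stage $t_1$ on the state lies in $Z$ and every stage satisfies some $\mathit{mv}_{ij}$.

Let $n_l(t)$ be the number of points satisfying $c_l$ at stage $t$. Exactly one point of this stage satisfies $p$. So $\mathit{mv}_{ij}$ gives
\[
n_l(t)\le n_l(t-1)-\delta_{li}+\delta_{lj}\qquad(l=0,1,2),
\]
where $\delta$ is the Kronecker symbol. Hence the total $n_0+n_1+n_2$ never increases after $t_1$. It is therefore constant from $t_k$ to $t_{k+1}-1$ for some $k$. On this interval all the inequalities are equalities. By (F4), the states and the numbers $n_1,n_2$ then describe, apart from waiting steps, a computation from $z_0$ with empty counters to $z_f$. \qed
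\end{proof}

The formula $\Phi$ does not contain $\U$. Lemmas~\ref{halts} and~\ref{sound} thus give our last result.

\begin{theorem}\label{par}
In $LTL\times S5$, and in its fragment without Until, unification and admissibility with two parameters are undecidable.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{acjt} Abdulla, P.A., \v{C}er\=ans, K., Jonsson, B., Tsay, Y.-K.: Algorithmic analysis of programs with well quasi-ordered domains. Inform. Comput. 160, 109--127 (2000)

\bibitem{cal} Calardo, E.: Admissible inference rules in the linear logic of knowledge and time LTK. Logic J. IGPL 14, 15--34 (2006)

\bibitem{cha} Chagrov, A.V.: A decidable modal logic with undecidable admissibility problem for inference rules. Algebra and Logic 31 (1992)

\bibitem{fhmv} Fagin, R., Halpern, J.Y., Moses, Y., Vardi, M.Y.: Reasoning about Knowledge. MIT Press (1995)

\bibitem{ghi} Ghilardi, S.: Best solving modal equations. Ann. Pure Appl. Logic 102, 183--198 (2000)

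\bibitem{vg} van Gool, S.: Unification for temporal logic via duality and automata. Abstract, TACL 2024

\bibitem{hmv} Halpern, J.Y., van der Meyden, R., Vardi, M.Y.: Complete axiomatizations for reasoning about knowledge and time. SIAM J. Comput. 33, 674--703 (2004); arXiv:cs/0208033

\bibitem{hv} Halpern, J.Y., Vardi, M.Y.: The complexity of reasoning about knowledge and time. I. Lower bounds. J. Comput. System Sci. 38, 195--237 (1989)

\bibitem{lr} Lukyanchuk, A., Rybakov, V.: Linear intransitive temporal logic of knowledge $LTK_r$, decision algorithms, inference rules. arXiv:1407.7136 (2014)

\bibitem{mayr} Mayr, R.: Undecidable problems in unreliable computations. Theoret. Comput. Sci. 297, 337--354 (2003)

\bibitem{min} Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{paw} Pawlowski, P.: Unification for modal logic K is undecidable. A short note. arXiv:2612.01898 (2026)

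\bibitem{rybbook} Rybakov, V.V.: Admissibility of Logical Inference Rules. Elsevier (1997)

\bibitem{rybltl} Rybakov, V.V.: Linear temporal logic with until and next, logical consecutions. Ann. Pure Appl. Logic 155, 32--45 (2008)

\bibitem{wz} Wolter, F., Zakharyaschev, M.: Undecidability of the unification and admissibility problems for modal and description logics. ACM Trans. Comput. Logic 9(4) (2008)

\end{thebibliography}

\end{document}
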